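# Zero Constraint Violation Costs $\sqrt e$ Times as Much Regret as Bounded Violation in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe learning in episodic constrained Markov decision processes. Known algorithms achieve $\tilde{\mathcal O}(\sqrt K)$ regret in $K$ episodes with probability $1-\delta$, both when every episode must be safe and when only the cumulative violation must stay bounded. We ask whether the stronger guarantee is therefore free, and show that it is not. Suppose that the optimal solution is unique and randomized, and let $\Gamma=\lambda\sigma\sqrt{2K\log(1/\delta)}$, where $\lambda$ is its Lagrange multiplier and $\sigma^2>0$ is the variance that the environment contributes to its cost. The least regret attainable with probability $1-\delta$ is asymptotically $2\sqrt e\,\Gamma$ under zero violation and $2\Gamma$ under bounded violation. More generally, we find the optimal tail of the regret down to probability $\delta$. It is described by the Poisson rate function in the first case and by the Gaussian one in the second. The optimal zero-violation algorithm uses a safety margin that shrinks when its past estimates disagree.

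## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system must often respect a safety requirement while it is still learning. The constrained Markov decision process (CMDP) [2] expresses the requirement as a threshold $\tau$ on the expected cost of an episode. Optimistic algorithms learn such a system with $\tilde{\mathcal O}(\sqrt K)$ regret, but they allow a constraint violation of the same order [3].

Liu, Zhou, Kalathil, Kumar and Tian [1] gave two ways to do better. Their OptPess-LP starts from a known safe policy and keeps every episode safe. Their OptPess-PrimalDual lets cheap episodes compensate for expensive ones and keeps the net violation bounded. In each case, safety and the regret bound hold together with probability $1-\delta$. The first requirement is much stronger, yet the two regret bounds have the same leading term. This prompts the following question:

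**On a given CMDP and at a given confidence level, how much more regret does zero constraint violation require than bounded constraint violation?**

**Table 1.** Guarantees that hold with probability $1-\delta$. Here $\Delta$ is the margin of a strictly safe policy. The last two rows concern a fixed regular instance (Section 2) and have matching lower bounds.

| Algorithm | Regret | Constraint violation |
|---|---|---|
| OptPess-LP [1] | $\tilde{\mathcal O}(\Delta^{-1}H^3\sqrt{\lvert\mathcal S\rvert^3\lvert\mathcal A\rvert K})$ | $0$ |
| DOPE [4] | $\tilde{\mathcal O}(\Delta^{-1}H^3\sqrt{\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert K})$ | $0$ |
| DOPE+ [5] | $\tilde{\mathcal O}(\Delta^{-1}H^{2.5}\sqrt{\lvert\mathcal S\rvert^2\lvert\mathcal A\rvert K})$ | $0$ |
| OptPess-PrimalDual [1] | $\tilde{\mathcal O}(\Delta^{-1}H^3\sqrt{\lvert\mathcal S\rvert^3\lvert\mathcal A\rvert K})$ | $\mathcal O(1)$ |
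| **Residual-Pess** | $(2\sqrt e+o(1))\,\lambda\sigma\sqrt{2K\log(1/\delta)}$ | $0$ |
| **Reserve-Pess** | $(2+o(1))\,\lambda\sigma\sqrt{2K\log(1/\delta)}$ | $\mathcal O(1)$ |

The answer is a factor of $\sqrt e$, the same on every regular instance. We obtain it by determining the smallest possible probability that the regret exceeds $z\Gamma$.

1. **Residual-Pess Algorithm.** Under zero violation, this probability is $\delta^{\psi(z^2/4)+o(1)}$ for $2<z<2\sqrt e$, where $\psi(x)=x\log x-x+1$. The algorithm attains it for all such $z$ at once. It subtracts the observed disagreement between blocks of data from its squared confidence radius.
2. **Reserve-Pess Algorithm.** Under bounded violation, this probability is $\delta^{(z-1)^2+o(1)}$ for $1<z<2$. The algorithm attains it by holding a fixed reserve of unspent cost. It needs no known safe policy.

On regular instances, the leading terms improve on the bounds in Table 1: they contain no factor of $|\mathcal S|$, $|\mathcal A|$ or $\log K$, and their constants are optimal. On all other instances, both algorithms keep their safety guarantees. Up to logarithms, they also keep the worst-case regret of whichever zero-violation algorithm they use as a subroutine.

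### 1.1 Related work

**Constrained RL:** The zero-violation bound of [1] was improved in [4, 5]. Stradi et al. [6] treat adversarial rewards and prove that $o(\sqrt K)$ violation forces $\Omega(\sqrt K/\Delta)$ regret in the worst case; see also [7]. Constant violation without cancellations is obtained in [6, 8], and instance-dependent bounds for step-wise constraints in [9]. These results hold up to constants or logarithms, which is too coarse for our question. Zhou, Wei and Ying [10] show that the $\sqrt K$ rate persists on well-separated CMDPs. Their algorithm identifies the support of an optimal policy and then refines its mixing weights, and our calibration stage follows the same plan.

**Constrained multi-armed bandits:** Pessimism for per-round and for cumulative constraints is developed in [11] and [12], respectively. Gangrade et al. [13] trace the $\sqrt K$ barrier to the limited precision with which an active constraint can be located. Regret tails of unconstrained bandit algorithms are studied in [14].

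**Estimation and large deviations:** Our cost estimate is the on-policy form of the doubly robust estimator of Jiang and Li [15]. Confidence sets that shrink with the residual appear in set-membership estimation [16] and in the method of Anderson and Rubin [17]. Our lower bounds combine the change of measure of Lai and Robbins [18] with the time-varying tilts used for sample-path large deviations [19].

## 2 Problem formulation

An episodic CMDP $M$ has finite state and action sets $\mathcal S$ and $\mathcal A$, a horizon $H$, a known initial distribution $\mu$, and a threshold $\tau\in(0,H]$. Given $(h,S_h,A_h)$, the reward $R_h\in[0,1]$, the cost $C_h\in[0,1]$ and the next state $S_{h+1}$ are drawn independently from unknown laws. For a randomized Markov policy $\pi$, let $V_r^\pi$ and $V_c^\pi$ be the expected total reward and cost. Its occupancy measure is $q_h^\pi(s,a)=\mathbb P_\pi(S_h=s,A_h=a)$. Let $\pi^*$ solve

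$$\max_\pi V_r^\pi\quad\text{s.t.}\quad V_c^\pi\le\tau. \tag{1}$$

As in [1], the agent knows $K$ and $\delta$ and selects a randomized Markov policy $\pi^k$ before each episode. Define

$$Reg(K;r)=\sum_{k\le K}(V_r^{\pi^*}-V_r^{\pi^k}),\quad Reg(K;c)=\Big(\sum_{k\le K}(V_c^{\pi^k}-\tau)\Big)_+,\quad Reg_+(K;c)=\sum_{k\le K}(V_c^{\pi^k}-\tau)_+ .$$

**Assumption 2.1.** Some Markov policy $\pi^0$ has $V_c^{\pi^0}\le c^0$, where $c^0<\tau$ is known.

Put $\Delta=\tau-c^0$. Let $\mathcal M(\pi^0)$ be the class of CMDPs in which the assumption holds for a given $\pi^0$.

**Zero constraint violation case:** The agent knows $\pi^0$. In every model of $\mathcal M(\pi^0)$, it must have $Reg_+(K;c)=0$ with probability at least $1-\delta$.

**Bounded constraint violation case:** The agent knows only $c^0$. With probability at least $1-\delta$, it must keep $\max_{k\le K}Reg(k;c)$ below a bound that does not depend on $K$.

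Let $v_h^*(s)$ and $Q_h^*(s,a)$ be the cost-to-go functions of $\pi^*$, with $v^*_{H+1}=0$. Set

$$\xi=\sum_{h=1}^H\phi_h,\qquad \phi_h=C_h+v^*_{h+1}(S_{h+1})-Q_h^*(S_h,A_h),\qquad \sigma^2=\mathbb E_{\pi^*}\xi^2 .$$

We call $M$ *regular* if (1) has a unique optimal occupancy measure $q^*$, no deterministic policy realizes $q^*$, and $\sigma>0$.

**Lemma 2.1.** *Let $M$ be regular.*

*(a) The measure $q^*$ uses two actions at one pair $(h,s)$ and a single action at every other pair that it visits. Let $\pi_p$ follow $\pi^*$, except that it gives these two actions probabilities $1-p$ and $p$. The trajectory law of $\pi_p$ is affine in $p$, and $V_c^{\pi_p}$ is not constant. Moreover, $\pi^*=\pi_{p^*}$ for some $p^*\in(0,1)$, and $V_c^{\pi^*}=\tau$.*

*(b) There is a unique $\lambda>0$ such that, for all $\pi$,*
$$\operatorname{gap}(\pi):=V_r^{\pi^*}-V_r^\pi-\lambda(\tau-V_c^\pi)\ge0 .$$
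*Every $\pi_p$ has gap zero.*

*(c) For each bounded function $F$ of the trajectory, there are constants $c_F,C_F$ such that every Markov policy satisfies*
$$|\mathbb E_\pi F-\mathbb E_{\pi^*}F-c_F(V_c^\pi-\tau)|\le C_F\operatorname{gap}(\pi).$$

The proof is in Appendix D. Throughout, we write

$$L=\log(1/\delta),\qquad \Gamma=\lambda\sigma\sqrt{2KL}.$$

Asymptotic statements concern a fixed $M$, with $K\to\infty$ and $\delta=\delta_K\to0$ in such a way that $L\le K^{o(1)}$. This includes $\delta=1/K$, and also $\delta$ that tends to zero arbitrarily slowly.

**Remarks.** The conditions on $q^*$ are generic when the constraint is active. If $\tau$ is not the cost of a deterministic policy, then for almost every mean reward function the optimum is unique, and it is either randomized or strictly feasible. We take $c^0$ to be an upper bound on the cost of $\pi^0$, as in Appendices B and E of [1]. The exact cost would give the agent an additional equation for the unknown model, and our lower bounds do not cover that variant.

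## 3 Zero constraint violation case

We use an existing algorithm, called Base, as a subroutine. Put $\delta'=\delta/20$. We require that, with probability at least $1-\delta'$, a run of Base for $k$ episodes is safe in every episode and has regret at most

$$\mathcal R(k)=(\alpha_1\sqrt k+\alpha_2)\log^\nu(ek/\delta').$$

Here $\nu\ge1$ is a constant, and $\alpha_1,\alpha_2$ depend only on $|\mathcal S|,|\mathcal A|,H,\Delta$. OptPess-LP has this property by Theorem 3.1 and Appendix E of [1]. To *abort* means to run a fresh copy of Base for all remaining episodes. Every procedure stops once $K$ episodes have been played in total.

We first reduce the problem to the choice of a single number. Set

$$n=\lceil K/\log^{2\nu+1}(eK/\delta')\rceil,\qquad w=K^{-1/3},\qquad \eta=K^{-2/3},\qquad b=3H^2 .$$

*Calibration* consists of three steps.

**(C1)** Run Base for $n$ episodes. Record the visit counts $N_h(s,a)$ and the average episode reward $\bar R$. Call an action *frequent* at $(h,s)$ if $N_h(s,a)\ge K^{3/4}$. Abort unless $K\ge100$, one pair $(h,s)$ has exactly two frequent actions, and every other pair has at most one. Let $\hat\pi_p$ mix these two actions with weights $1-p$ and $p$. Elsewhere it plays the frequent action, or a fixed action if there is none.

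**(C2)** Form the empirical transitions and mean costs, with arbitrary valid values at unvisited triples. Write $\hat{\mathbb E}$ and $\hat V_c$ for expectations and costs in this model. Let
$$\beta_h(s,a)=\sqrt{\log(4|\mathcal S|^2|\mathcal A|Hn/\delta')/(N_h(s,a)\vee1)} .$$
Abort unless the two policies with $p\in\{0,1\}$ satisfy both of the following:

- each has $(1+|\mathcal S|H)\,\hat{\mathbb E}_{\hat\pi_p}\sum_h\beta_h(S_h,A_h)\le K^{-2/5}$;
- their empirical costs lie on opposite sides of $\tau$, each at distance at least $K^{-1/15}$.

For a *margin* $u\in[-w,w]$, let $\pi[u]$ be the policy $\hat\pi_p$ whose empirical cost is $\tau-u$. Let $\hat Q$ be the empirical state-action cost-to-go of $\pi[0]$. After an episode of $\pi[u]$, we estimate its expected cost by

$$X=\langle\mu,\hat v_1\rangle+\sum_{h=1}^H\big(C_h+\hat v_{h+1}(S_{h+1})-\hat Q_h(S_h,A_h)\big),\qquad \hat v_h(s)=\sum_a\pi[u]_h(a|s)\hat Q_h(s,a),$$

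with $\hat v_{H+1}=0$.

**(C3)** Play $\pi[w]$ for $n_1=\lceil\sqrt K\rceil$ episodes, and set
$$\bar\sigma^2=\frac1{n_1}\sum_{k=1}^{n_1}(X_k-\tau)^2+b^2\Big(2K^{-4/15}+\sqrt{\log(2/\delta')/n_1}\Big).$$

The remaining episodes form the *main phase*, and we number them from $1$. During this phase, a *guard* aborts as soon as the running sum of ($\bar R$ minus the episode reward) exceeds $3G$, where $G=HK\sqrt{\log(2/\delta')/n}$. The guard serves only to preserve the worst-case regret.

After calibration, the true cost of $\pi[u]$ is almost exactly $\tau+\theta-u$ for one unknown offset $\theta$. Hence $Y_k=X_k-\tau+u_k$ is a noisy reading of $\theta$, and a safe margin must exceed $\theta$.

Cut the main phase into blocks of length $\ell=\lceil K/m\rceil$, where $m=\lceil\sqrt L\rceil$. Let $\bar Y_j$ be the mean of $Y_k$ over block $j$, and let $\bar Y_{1:j}$ be its mean over the first $j$ blocks. For $\gamma\in(0,1]$, define

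$$x_\gamma=\log(2/\delta^\gamma)+m\log(2m+3),\qquad \rho_\gamma=\Big(1+\frac1m\Big)\Big(\bar\sigma\sqrt{2x_\gamma}+\frac{bx_\gamma}{\sqrt\ell}\Big)+\eta\sqrt{m\ell}.$$

The pessimistic estimate of $\theta$ after $j$ blocks is

$$U_j=\max\Big\{t:\ \ell\sum_{i\le j}(\bar Y_i-t)^2\le\rho_1^2\Big\}=\bar Y_{1:j}+\sqrt{\frac{\rho_1^2-\ell\sum_{i\le j}(\bar Y_i-\bar Y_{1:j})^2}{j\ell}} . \tag{2}$$

If the set is empty, we put $U_j=w$.

The residual sum under the root distinguishes (2) from the usual confidence bound. With probability $1-\delta/2$, the noise in the block means has total energy at most $\rho_1^2$. Energy spent on making the blocks disagree is visible, and it cannot also shift their common mean. This helps on the runs with the largest regret. On those runs the early costs look unusually high, since early data affect the most decisions, and so the blocks disagree.

> **Algorithm 1: Residual-Pess**
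>
> **Input:** $K,\delta,\pi^0,c^0,\tau$.
>
> 1. Calibrate. Then, under the guard, play $\pi[u_k]$ with the following margins, each clipped to $[-w,w]$.
> 2. In block 1, take $u_1=w$. For $k\ge2$, let $i$ be the largest power of two that is less than $k$, and take $u_k=\frac1i\sum_{t\le i}Y_t+\varepsilon_i+2\eta$, where $\varepsilon_i=b\sqrt{2\log(4\ell/(i\delta'))/i}$.
> 3. In block $j+1$, take $u_k=U_j+\eta$.

For $\gamma\in(0,1]$, define $\kappa(\gamma)\in(2,2\sqrt e]$ by

$$\psi\big(\kappa(\gamma)^2/4\big)=\gamma,\qquad \psi(x)=x\log x-x+1 .$$

In particular, $\kappa(1)=2\sqrt e$.

**Theorem 3.1 (Regret and constraint violation bounds for Residual-Pess).** *For all $K$, $\delta$ and $M\in\mathcal M(\pi^0)$, with probability at least $1-\delta$, Residual-Pess has zero violation and regret $\tilde{\mathcal O}(\mathcal R(K)+H\sqrt K)$. If $M$ is regular, then for each fixed $\gamma\in(0,1]$, with probability at least $1-\delta^\gamma$, it has zero violation and*
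$$Reg(K;r)\le(\kappa(\gamma)+o(1))\,\Gamma .$$

**Theorem 3.2 (Lower bound without cancellations).** *Let $B_K=o(\sqrt{KL})$. Suppose that an algorithm has $Reg_+(K;c)\le B_K$ with probability at least $1-\delta$ in every model of $\mathcal M(\pi^0)$. Let $M$ be regular with $V_c^{\pi^0}<c^0$, let $\gamma\in(0,1]$, and let $0<z<\kappa(\gamma)$. Then, for all large $K$,*
$$\mathbb P_M\big(Reg(K;r)>z\Gamma\big)>\delta^\gamma .$$

Residual-Pess does not take $\gamma$ as an input, so it is optimal at all of these confidence levels simultaneously. The lower bound applies even to an algorithm designed for the particular $M$.

## 4 Bounded constraint violation case

When episodes may compensate for one another, the agent needs no separate margin for each of them. It can keep its estimated cumulative cost a fixed distance below the budget, in the spirit of the pessimistic dual updates of [1, 12]. The appropriate distance is $d_1$, where

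$$d_\gamma=\bar\sigma\sqrt{2K\log(4/\delta^\gamma)}+b\log(4/\delta^\gamma).$$

The missing safe policy can be learned in $K_0=\tilde{\mathcal O}(H^3|\mathcal S||\mathcal A|/\Delta^2)$ episodes. This number is polynomial in $L$ and otherwise does not depend on $K$ (Lemma D.1).

> **Algorithm 2: Reserve-Pess**
>
> **Input:** $K,\delta,c^0,\tau$.
>
> 1. Spend $K_0$ episodes finding a policy of cost at most $c^0+\Delta/2$. Calibrate, giving Base this policy and this bound.
> 2. Under the guard, play $\pi[-w]$ in episode $k$ of the main phase if $\sum_{i<k}(X_i-\tau)\le-d_1-1$. Otherwise play $\pi[w]$.

**Theorem 4.1 (Regret and constraint violation bounds for Reserve-Pess).** *Under Assumption 2.1, for all $K$ and $\delta$, with probability at least $1-\delta$, Reserve-Pess has $\max_{k\le K}Reg(k;c)\le HK_0$ and regret $\tilde{\mathcal O}(\mathcal R(K)+H\sqrt K+HK_0)$, where $\mathcal R$ is taken at margin $\Delta/2$. If $M$ is regular, then for each fixed $\gamma\in(0,1]$, with probability at least $1-\delta^\gamma$, the same violation bound holds and*
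$$Reg(K;r)\le(1+\sqrt\gamma+o(1))\,\Gamma .$$

**Theorem 4.2 (Lower bound with cancellations).** *Theorem 3.2 remains true if $Reg_+(K;c)$ is replaced by $Reg(K;c)$ and $\kappa(\gamma)$ by $1+\sqrt\gamma$.*

At $\gamma=1$, the four theorems give the ratio $2\sqrt e/2=\sqrt e$. The ratio is due entirely to cancellations. Theorem 4.2 allows the agent to know $\pi^0$. Conversely, Algorithm 1 can be preceded by the search in Lemma D.1, which gives $Reg_+(K;c)\le HK_0$ with the same leading regret and no known safe policy.

## 5 Regret and constraint violation analysis

This section derives the theorems from several lemmas, which are proved in the appendices. We use Freedman's inequality [20] in the following form. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its maximum exceeds $\sqrt{2vx}+bx$ with probability at most $e^{-x}$.

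**Lemma 5.1.** *There is an event $\mathcal E$, determined by the calibration and of probability at least $1-4\delta'$, on which the following hold.*

*(a) All calibration episodes are safe. If calibration does not abort, there is a number $\theta$ with $|\theta|+\eta\le w$ such that, for all $|u|\le w$,*
$$|V_c^{\pi[u]}-(\tau+\theta-u)|\le\eta . \tag{3}$$
*In the main phase, the variables $\zeta_k=X_k-V_c^{\pi^k}$ are then martingale differences with $|\zeta_k|\le b$ and conditional variance at most $\bar\sigma^2$.*

*(b) If $M$ is regular and $K$ is large, calibration does not abort and has regret $o(\sqrt K)$. Moreover, $\bar\sigma=\sigma+o(1)$, and $\operatorname{gap}(\pi[u])=0$ for all $|u|\le w$. These estimates are uniform on $\mathcal E$.*

**Lemma 5.2.** *On $\mathcal E$, outside an event of probability $3\delta'$, the following hold. All episodes after an abort are safe. The regret from the start of calibration is $\tilde{\mathcal O}(\mathcal R(K)+H\sqrt K)$. If the main phase without the guard has cumulative regret at most $G$ at all times, then the guard never fires.*

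The runs with and without the guard coincide until it fires, and $G/\sqrt{KL}\to\infty$. It therefore suffices to analyze the main phase without the guard, conditionally on a calibration outcome in $\mathcal E$.

### 5.1 Analysis of Residual-Pess (Algorithm 1)

**Lemma 5.3.** *(a) With probability at least $1-\delta'$, all margins in block 1 satisfy $u_k\ge\theta+\eta$, and*
$$\sum_{k\le\ell}(u_k-\theta)=\mathcal O\big(b\sqrt{\ell\log(1/\delta')}+K\eta\big).$$
*(b) With probability at least $1-\delta^\gamma/2$, the completed blocks satisfy $\ell\sum_j(\bar Y_j-\theta)^2\le\rho_\gamma^2$.*

We work on the events of Lemmas 5.1–5.3. They fail with total probability at most $8\delta'+\delta^\gamma/2\le\delta^\gamma$.

**Constraint violation analysis.** Since $\rho_\gamma\le\rho_1$, the offset $\theta$ belongs to the set in (2). Hence $U_j\ge\theta$. All margins are thus at least $\theta+\eta$, and clipping preserves this because $w\ge\theta+\eta$. By (3), every episode is safe. Taking $\gamma=1$ proves the first statement of Theorem 3.1.

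**Regret of reward analysis.** The constant comes from an extremal problem. For $f\in L^2[0,1]$ with $\|f\|_2\le1$ and for $t\in(0,1]$, let

$$U_f(t)=\max\Big\{u:\int_0^t(f(s)-u)^2\,ds\le1\Big\}.$$

The set on the right contains $0$ and shrinks as $t$ grows. Thus $U_f$ is nonnegative and nonincreasing.

**Lemma 5.4.** *For every $\gamma\in(0,1]$,*
$$\max_{\|f\|_2^2\le\gamma}\ \int_0^1U_f(t)\,dt=\kappa(\gamma).$$

Let $M$ be regular. By Lemma 5.1(b) and (3), the regret of episode $k$ in the main phase is $\lambda(\tau-V_c^{\pi^k})\le\lambda(u_k-\theta+\eta)$. Since $m\to\infty$, Lemma 5.3(a) shows that block 1 contributes $o(\Gamma)$.

For the other blocks, let $f=\sqrt{m\ell}\,(\bar Y_j-\theta)/\rho_1$ on $((j-1)/m,j/m]$ for each completed block $j$, and let $f=0$ elsewhere. Then

$$\|f\|_2^2\le\rho_\gamma^2/\rho_1^2\le1,\qquad U_j-\theta=\frac{\rho_1}{\sqrt{m\ell}}\,U_f(j/m).$$

By the monotonicity of $U_f$ and Lemma 5.4, these blocks contribute at most

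$$\lambda\rho_1\sqrt{m\ell}\cdot\frac1m\sum_{j=1}^mU_f(j/m)+2\lambda K\eta\ \le\ \lambda\rho_1\sqrt{m\ell}\;\kappa(\rho_\gamma^2/\rho_1^2)+2\lambda K^{1/3}.$$

We have $m\ell\sim K$ and $x_\gamma\sim\gamma L$, so $\rho_\gamma\sim\sigma\sqrt{2\gamma L}$. As $\kappa$ is continuous, the right side is $(\kappa(\gamma)+o(1))\Gamma$. Safe episodes have nonnegative regret, so the same bound holds at all intermediate times, and the guard does not fire for large $K$. This proves Theorem 3.1. ∎

Without the residual sum in (2), $U_f(t)$ would be replaced by $t^{-1}\int_0^tf+t^{-1/2}$. Its integral is $2+\int_0^1f(t)\log(1/t)\,dt$, whose maximum is $2+\sqrt{2\gamma}$. At $\gamma=1$ this is about $3.414$, compared with $2\sqrt e\approx3.297$.

### 5.2 Analysis of Reserve-Pess (Algorithm 2)

By Freedman's inequality, $\max_k|\sum_{i\le k}\zeta_i|\le d_\gamma$ with probability at least $1-\delta^\gamma/2$. Together with Lemmas 5.1, 5.2 and D.1, the failure probability is at most $8\delta'+\delta^\gamma/2\le\delta^\gamma$.

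Let $D_k=\sum_{i\le k}(V_c^{\pi^i}-\tau)$, summed over the main phase. By (3), an episode of $\pi[w]$ changes $D$ by an amount in $[-1,0]$, and an episode of $\pi[-w]$ changes it by an amount in $[0,1]$.

**Constraint violation analysis.** The policy $\pi[-w]$ is played only when $D_{k-1}\le-d_1-1+d_\gamma\le-1$. Hence $D_k\le0$ for all $k$. Calibration and any episodes after an abort are safe, so the net violation never exceeds $HK_0$.

**Regret of reward analysis.** The policy $\pi[w]$ is played only when $D_{k-1}>-d_1-1-d_\gamma$. Hence $D_k\ge-d_1-d_\gamma-2$ for all $k$. If $M$ is regular, the regret of the main phase up to time $k$ is

$$-\lambda D_k\le\lambda(d_1+d_\gamma+2)=(1+\sqrt\gamma+o(1))\Gamma .$$

The guard therefore does not fire for large $K$. The earlier stages contribute $o(\sqrt K)$, and the worst-case bound follows from Lemma 5.2. This proves Theorem 4.1. ∎

### 5.3 Analysis of the lower bounds

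We run the algorithm in an environment that drifts slowly. The drift is small enough to be plausible under $M$, so the regret must stay low. Each initial segment of the drift is also plausible under some costlier stationary model, so the algorithm must stay safe for that model as well.

Let $M_t$ be obtained from $M$ by multiplying the law of $(C_h,S_{h+1})$ at each $(h,s,a)$ by $e^{t\phi_h}$ and normalizing. This preserves supports and independence. For small $|t|$ we have $M_t\in\mathcal M(\pi^0)$, because $V_c^{\pi^0}<c^0$. Values, regrets and violations refer to $M$ unless another model is shown. Define

$$I(\pi)=\mathbb E_\pi\xi^2,\qquad J(\pi)=\mathbb E_\pi\Big[\xi\sum_hC_h\Big].$$

Each $\phi_h$ is conditionally centered, so a trajectory in $M_t$ has density $1+t\xi+\mathcal O(t^2)$ with respect to $M$. Consequently, uniformly in $\pi$,

$$V_c^\pi(M_t)=V_c^\pi+tJ(\pi)+\mathcal O(t^2). \tag{4}$$

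We also have

$$\sum_hC_h=\xi+v_1^*(S_1)+\sum_h\big(Q_h^*(S_h,A_h)-v_h^*(S_h)\big).$$

Under $\pi^*$, the last two terms are orthogonal to $\xi$, by the orthogonality of martingale increments. Hence $J(\pi^*)=I(\pi^*)=\sigma^2$.

In this subsection, $m$ is a fixed integer and $f_1,\dots,f_m$ are fixed reals. Let $k_j=\lfloor jK/m\rfloor$, and call $(k_{j-1},k_j]$ block $j$. Put $\epsilon=\sqrt{2L/(\sigma^2K)}$. Let $\mathbb P_u$ be the law of the run in $M_{\epsilon u}$. Let $\mathbb Q$ be its law when each block $j$ is generated by $M_{\epsilon f_j}$.

Let $T$ be the first episode at which the sum of $I(\pi^k)$ over the current block, including that episode, exceeds $\sigma^2K/m+K^{3/4}$. Set $T=K+1$ if there is no such episode.

**Lemma 5.5.** *Fix $j\le m$, $u\in\mathbb R$ and $\alpha>\frac1m\sum_{i\le j}(f_i-u)^2$. If an event $\mathcal B$ is determined by $\pi^1,\dots,\pi^{T\wedge k_j}$ and $\mathbb P_u(\mathcal B)\le2\delta^\alpha$, then $\mathbb Q(\mathcal B)=o(1)$.*

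**Proof of Theorem 3.2.** Let $f$ attain the maximum in Lemma 5.4. For large $m$,
$$\frac1m\sum_jU_f(j/m)\ge\int_{1/m}^1U_f>z .$$
Take the averages of $f$ over the $m$ intervals and the numbers $U_f(j/m)$, and multiply all of them by a constant slightly below one. By Jensen's inequality, we obtain $f_1,\dots,f_m$ and $u_1,\dots,u_m$ with

$$\frac1m\sum_{i\le m}f_i^2<\gamma,\qquad \frac1m\sum_{i\le j}(f_i-u_j)^2<1\ \ (j\le m),\qquad \frac1m\sum_{j\le m}u_j>z. \tag{5}$$

Suppose that the conclusion fails for infinitely many $K$, and restrict attention to these. Let
$$\mathcal G=\{Reg(K;r)\le z\Gamma,\ Reg_+(K;c)\le B_K\},$$
so that $\mathbb P_0(\mathcal G^c)\le2\delta^\gamma$. We have the identity

$$Reg(K;r)=\sum_k\operatorname{gap}(\pi^k)+\lambda\sum_k(\tau-V_c^{\pi^k}). \tag{6}$$

On $\mathcal G$, it shows that both $\sum_k\operatorname{gap}(\pi^k)$ and $\sum_k|V_c^{\pi^k}-\tau|$ are $\mathcal O(\sqrt{KL})$. Lemma 2.1(c) then gives, in every block,

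$$\sum_{k\in\text{block}}I(\pi^k)=\frac{\sigma^2K}m+\mathcal O(\sqrt{KL}),\qquad \sum_{k\in\text{block}}J(\pi^k)=\frac{\sigma^2K}m+\mathcal O(\sqrt{KL}). \tag{7}$$

In particular, $\mathcal G\subseteq\{T>K\}$ for large $K$. Thus $\mathcal G$ and its complement are determined by $\pi^1,\dots,\pi^{T\wedge K}$. Lemma 5.5 with $(j,u,\alpha)=(m,0,\gamma)$ gives $\mathbb Q(\mathcal G)\to1$.

Next, let $\mathcal B_j$ be the event that $T>k_j$ and
$$\sum_{k\in\text{block }j}\big(V_c^{\pi^k}(M_{\epsilon u_j})-\tau\big)>B_K .$$
The violation guarantee in $M_{\epsilon u_j}$ gives $\mathbb P_{u_j}(\mathcal B_j)\le\delta$. By (5) and Lemma 5.5, $\mathbb Q(\mathcal B_j)\to0$.

For large $K$, some run therefore lies in $\mathcal G$ and in no $\mathcal B_j$. On this run, (4) and (7) give, for each $j$,

$$\sum_{k\in\text{block }j}(\tau-V_c^{\pi^k})\ge\frac{u_j}m\,\sigma\sqrt{2KL}-B_K-\mathcal O(L).$$

Summing over $j$ and using (5) and (6), we find $Reg(K;r)>z\Gamma$. This contradicts the definition of $\mathcal G$. ∎

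**Proof of Theorem 4.2.** Take $m=1$. Since $z<1+\sqrt\gamma$, we can satisfy (5) by choosing $f_1$ slightly below $\sqrt\gamma$ and $u_1$ slightly below $f_1+1$. Define $\mathcal G$ with $Reg(K;c)$ in place of $Reg_+(K;c)$.

On $\mathcal G$, identity (6) bounds $\sum_k\operatorname{gap}(\pi^k)$ and $|\sum_k(V_c^{\pi^k}-\tau)|$ by $\mathcal O(\sqrt{KL})$. There is only one block, so Lemma 2.1(c) still gives (7). The event $\mathcal B_1$ implies that $Reg(K;c)>B_K$ in $M_{\epsilon u_1}$, so $\mathbb P_{u_1}(\mathcal B_1)\le\delta$. The rest of the argument is unchanged. ∎

## 6 Concluding remarks

On regular instances, we have determined the optimal regret tail down to probability $\delta$ under both safety requirements of [1]. When regret and safety are guaranteed at the same confidence level, forbidding cancellations multiplies the optimal regret by $\sqrt e$.

The results are asymptotic. The $o(1)$ terms depend on the instance, and we have not tried to make them small at practical values of $K$. We do not treat several constraints, tied optima, or policies that use the history within an episode.

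# Appendix

## A High probability good event $\mathcal E$

Let $\mathcal E$ be the intersection of the following events.

1. The guarantee of Base holds in (C1).
2. At every $(h,s,a)$, the empirical mean cost and each empirical transition probability are within $\beta_h(s,a)$ of the truth.
3. At every $(h,s,a)$, we have $|N_h(s,a)-\sum_{k\le n}q_h^{\pi^k}(s,a)|\le\sqrt{n\log(2|\mathcal S||\mathcal A|H/\delta')}$.
4. If (C3) is run, its empirical mean of $(X-\tau)^2$ is within $b^2\sqrt{\log(2/\delta')/n_1}$ of its expectation given (C1).

Each event fails with probability at most $\delta'$. For the last three, this follows from the Azuma–Hoeffding inequality and union bounds. For the second, the union also runs over the $n$ possible positive sample sizes.

**Proof of Lemma 5.1(a).** The episodes of (C1) are safe by event 1. Suppose that there is no abort. The value difference identity [1, Lemma D.2] and event 2 give

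$$|V_c^\pi-\hat V_c^\pi|\le(1+|\mathcal S|H)\,\hat{\mathbb E}_\pi\sum_h\beta_h(S_h,A_h).$$

The error $V_c^{\hat\pi_p}-\hat V_c^{\hat\pi_p}$ is affine in $p$. By (C2), its absolute value on $[0,1]$ is at most $K^{-2/5}$, so its slope is at most $2K^{-2/5}$ in absolute value.

Write $\pi[u]=\hat\pi_{p(u)}$, and let $\theta$ be the error at $p(0)$. The empirical cost has slope at least $2K^{-1/15}$ in absolute value, so $|p(u)-p(0)|\le K^{-4/15}/2$. The error at $p(u)$ thus differs from $\theta$ by at most $K^{-2/5-4/15}=\eta$. This proves (3). For $K\ge100$, we have $|\theta|+\eta\le K^{-2/5}+K^{-2/3}\le w$. In particular, $\pi[w]$ is safe.

We can rewrite the estimate as

$$X=\sum_hC_h+\big(\langle\mu,\hat v_1\rangle-\hat v_1(S_1)\big)+\sum_h\big(\hat v_h(S_h)-\hat Q_h(S_h,A_h)\big).$$

The last two terms have mean zero for any $\hat Q$, so $X$ is unbiased. This form also shows that $|X-t|\le b$ for all $t\in[0,H]$.

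Replacing $\pi[w]$ by $\pi[u]$ changes the trajectory law by at most $K^{-4/15}$ in total variation. It changes the function $X$ by at most $HK^{-4/15}$. It therefore changes $\mathbb E(X-\tau)^2$ by at most $(b^2+2bH)K^{-4/15}\le2b^2K^{-4/15}$. Event 4 now gives $\operatorname{Var}X\le\mathbb E(X-\tau)^2\le\bar\sigma^2$ under every $\pi[u]$. ∎

**Proof of Lemma 5.1(b).** The choice of $n$ gives $n=K^{1-o(1)}$ and $\mathcal R(n)=o(\sqrt K)$. For a safe policy, $\operatorname{gap}(\pi)$ and $\lambda(\tau-V_c^\pi)$ are nonnegative and add up to its regret. Apply Lemma 2.1(c) to the indicator of $(S_h,A_h)=(s,a)$, and use events 1 and 3. This gives

$$|N_h(s,a)-nq_h^*(s,a)|\le K^{1/2+o(1)}.$$

For large $K$, the frequent actions are therefore exactly the support of $q^*$. After relabeling the two actions, $\hat\pi_p$ and $\pi_p$ agree at every pair visited by $q^*$. Hence $\operatorname{gap}(\hat\pi_p)=0$.

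Observed transitions from the support lead only to pairs visited by $q^*$. Thus $\beta_h\le K^{-1/2+o(1)}$ along all trajectories of $\hat\pi_p$ in the empirical model. The true costs at $p=0$ and $p=1$ lie strictly on opposite sides of $\tau$, so both tests in (C2) pass.

It also follows that $p(0),p(w)\to p^*$, and that $\hat Q\to Q^*$ on the support. Under $\pi[w]$, the function $X-\tau$ then converges uniformly to $\xi$, and the trajectory law converges to that of $\pi^*$. Event 4 gives $\bar\sigma^2\to\sigma^2$. Finally, the regret of (C3) is at most $2\lambda wn_1=o(\sqrt K)$. ∎

## B Details of analysis for the zero constraint violation case

**Proof of Lemma 5.3.** By (3), we have $|Y_k-\theta-\zeta_k|\le\eta$.

(a) By the Azuma–Hoeffding inequality, $|\frac1i\sum_{t\le i}\zeta_t|>\varepsilon_i$ has probability at most $i\delta'/(2\ell)$. These probabilities sum to at most $\delta'$ over the powers of two $i\le\ell$. Outside these events, each margin computed from $i$ observations satisfies
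$$\theta+\eta\le u_k\le\theta+2\varepsilon_i+3\eta .$$
Each $i$ is used in at most $i$ episodes, and summing over the powers of two gives $\sum_ii\varepsilon_i=\mathcal O(b\sqrt{\ell\log(1/\delta')})$. The first episode adds at most $2w$.

(b) Let $Z_j=\ell^{-1/2}\sum_{k\in\text{block }j}\zeta_k$ for completed blocks, and let $Z_j=0$ for the other $j\le m$. For a unit vector $v\in\mathbb R^m$, the quantity $\langle v,Z\rangle$ is a martingale sum with increments at most $b/\sqrt\ell$ and total conditional variance at most $\bar\sigma^2$.

The unit sphere has a $\frac1{m+1}$-net with at most $(2m+3)^m$ points. The norm $\|Z\|_2$ is at most $1+1/m$ times the maximum of $\langle v,Z\rangle$ over this net. By Freedman's inequality and a union bound, with probability at least $1-\delta^\gamma/2$,

$$\|Z\|_2\le(1+1/m)\big(\bar\sigma\sqrt{2x_\gamma}+bx_\gamma/\sqrt\ell\big).$$

Replacing each $Z_j$ by $\sqrt\ell(\bar Y_j-\theta)$ on the completed blocks adds at most $\eta\sqrt{m\ell}$ to the norm. ∎

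**Proof of Lemma 5.4.** Define

$$\bar f(t)=\frac1t\int_0^tf,\qquad g=\bar f-f,\qquad E(t)=1-\int_0^tf^2+t\bar f(t)^2 .$$

Completing the square gives $U_f(t)=\bar f(t)+\sqrt{E(t)/t}$. Since $t\bar f'=-g$, we have $E'=-g^2$ almost everywhere. Also $E\ge0$ and $E(0+)=1$. Finally,

$$\int_0^1U_f=\bar f(1)+\int_0^1\big(g+\sqrt{E/t}\,\big)\,dt,\qquad \|f\|_2^2=1-E(1)+\bar f(1)^2 . \tag{8}$$

Write $\kappa(\gamma)=2e^a$. Then $a\in(0,1/2]$ and $1-\gamma=(1-2a)e^{2a}$. Put $c=e^a/a$, and define $y=y(t)\in[0,a]$ and $W=W(t)>0$ by

$$\sqrt t=c\,ye^{-y},\qquad W=c\,(1-y)e^{-y}.$$

Differentiation gives $dt/dy=2W\sqrt t$ and $dW/dy=-(2W+\sqrt t)$. Hence

$$W'(t)=-\frac1{\sqrt t}-\frac1{2W},\qquad W(0)=\frac{e^a}a,\qquad W(1)=\frac{1-a}a .$$

*Upper bound.* Where $E>0$, the inequality of arithmetic and geometric means gives

$$-(W\sqrt E)'=\sqrt{E/t}+\frac{\sqrt E}{2W}+\frac{Wg^2}{2\sqrt E}\ \ge\ \sqrt{E/t}+g . \tag{9}$$

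We integrate this over $(0,1]$. If $E$ vanishes somewhere, we first add a positive constant to $E$ and then let it tend to zero. By (8),

$$\int_0^1U_f\le\bar f(1)+\frac{e^a}a-\frac{1-a}a\sqrt{E(1)} .$$

The constraint $\|f\|_2^2\le\gamma$ says that $E(1)\ge(1-2a)e^{2a}+\bar f(1)^2$. Since $(1-a)^2=(1-2a)+a^2$, the Cauchy–Schwarz inequality gives

$$(1-a)\sqrt{E(1)}\ge(1-2a)e^a+a\bar f(1). \tag{10}$$

Substituting, we obtain $\int_0^1U_f\le2e^a=\kappa(\gamma)$.

*Attainment.* Take

$$g(t)=e^{2y(t)}/c,\qquad \bar f(t)=ae^a+\int_t^1\frac{g(s)}s\,ds,\qquad f=\bar f-g .$$

Then $f(t)=\mathcal O(1+\log(1/t))$, so $f\in L^2$. Also $(t\bar f)'=f$ and $t\bar f(t)\to0$ as $t\to0$, so $\bar f$ is indeed the running mean of $f$. The equation $E'=-g^2$ becomes $dE/dy=-2y(1-y)e^{2y}$, which gives $E=(1-y)^2e^{2y}$. By (8),
$$\|f\|_2^2=1-(1-a)^2e^{2a}+a^2e^{2a}=\gamma .$$
Equality holds in (9) because $g=\sqrt E/W$. It holds in (10) because both sides equal $(1-a)^2e^a$. ∎

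## C Details of analysis for the lower bounds

**Proof of Lemma 5.5.** Include the algorithm's random seed in the initial $\sigma$-algebra. Since $\pi^k$ is chosen before episode $k$, the index $N=(T\wedge k_j)-1$ is a stopping time, and $\mathcal B$ is measurable at time $N$. The log-likelihood ratio of $\mathbb Q$ to $\mathbb P_u$ at that time is $\Lambda=\sum_{k\le N}\Lambda_k$.

For $k$ in block $i$, put $t=\epsilon f_i$ and $t'=\epsilon u$. Let $s_h^2$ be the variance of $\phi_h$ in $M$ given $(S_h,A_h)$. Expanding the normalizing constants gives

$$\Lambda_k=(t-t')\xi-\frac{t^2-t'^2}2\sum_hs_h^2+\mathcal O(\epsilon^3).$$

Under $\mathbb Q$ and given the past, $\xi$ has mean $tI(\pi^k)+\mathcal O(\epsilon^2)$, and $\sum_hs_h^2$ has mean $I(\pi^k)+\mathcal O(\epsilon)$. The conditional mean of $\Lambda_k$ is therefore
$$\tfrac12\epsilon^2(f_i-u)^2I(\pi^k)+\mathcal O(\epsilon^3).$$
By the definition of $T$, the sum of these means over $k\le N$ is at most

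$$\frac{\epsilon^2}2\Big(\frac{\sigma^2K}m+K^{3/4}\Big)\sum_{i\le j}(f_i-u)^2+\mathcal O(K\epsilon^3)=\frac Lm\sum_{i\le j}(f_i-u)^2+o(L).$$

Since $|\Lambda_k|=\mathcal O(\epsilon)$, the martingale part of $\Lambda$ has variance $\mathcal O(K\epsilon^2)=\mathcal O(L)$. Choose $\alpha'$ strictly between $\frac1m\sum_{i\le j}(f_i-u)^2$ and $\alpha$. Chebyshev's inequality gives $\mathbb Q(\Lambda>\alpha'L)=\mathcal O(1/L)$. Hence

$$\mathbb Q(\mathcal B)\le\mathbb Q(\Lambda>\alpha'L)+e^{\alpha'L}\,\mathbb P_u(\mathcal B)\le\mathcal O(1/L)+2\delta^{\alpha-\alpha'}=o(1).\qquad∎$$

## D Other supporting lemmas

**Proof of Lemma 2.1.** Parts (a) and (b) follow the standard linear programming argument [2]. The occupancy measures form a polytope $\mathcal Q$, defined by nonnegativity and one flow equation for each pair $(h,s)$. Both values are linear on $\mathcal Q$.

(a) The unique optimum $q^*$ is a vertex of $\mathcal Q\cap\{V_c\le\tau\}$. The flow equations of unvisited pairs involve no coordinate in its support. The support therefore has at most one more element than there are visited pairs. Each visited pair needs one element and $q^*$ is not deterministic, so exactly one pair has two actions.

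An episode passes through this pair at most once, which makes the trajectory law affine in $p$. If the constraint were slack, or if the cost did not depend on $p$, then $q^*$ would be the midpoint of two distinct feasible points. This is impossible for a vertex.

(b) Duality gives $\lambda\ge0$ with $\operatorname{gap}\ge0$. The affine function $p\mapsto\operatorname{gap}(\pi_p)$ is nonnegative and vanishes at the interior point $p^*$. It therefore vanishes identically, and this determines $\lambda$. If $\lambda$ were zero, the cheaper policies $\pi_p$ would also be optimal.

(c) Suppose that $q\in\mathcal Q$ has gap zero. For small $t>0$, we can choose $p$ so that $tq+(1-t)q^{\pi_p}$ has cost $\tau$. This point has gap zero, so it is optimal and equals $q^*$. The support of $q$ thus lies in that of $q^*$, which means that $q=q^{\pi_{p'}}$ for some $p'$.

Now write any $q^\pi$ as a convex combination of the finitely many vertices of $\mathcal Q$. The vertices with positive gap receive total weight $\mathcal O(\operatorname{gap}(\pi))$. Hence $\|q^\pi-q^{\pi_p}\|_1=\mathcal O(\operatorname{gap}(\pi))$ for some $p$.

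Couple the two Markov policies until their actions first differ, and write $q_h^\pi(s)=\sum_aq_h^\pi(s,a)$. The total variation distance between their trajectory laws is at most

$$\tfrac12\sum_{h,s}q_h^\pi(s)\,\|\pi_h(\cdot|s)-\pi_{p,h}(\cdot|s)\|_1\le\|q^\pi-q^{\pi_p}\|_1 .$$

Replacing $\pi$ by $\pi_p$ therefore changes both $\mathbb E_\pi F$ and $V_c^\pi$ by $\mathcal O(\operatorname{gap}(\pi))$. By (a), $\mathbb E_{\pi_p}F$ is an affine function of $V_c^{\pi_p}$, and the claim follows. ∎

**Proof of Lemma 5.2.** Let $\bar V$ be the average of $V_r^{\pi^k}$ over (C1). On $\mathcal E$, we have $0\le V_r^{\pi^*}-\bar V\le\mathcal R(n)/n$. By the maximal Azuma–Hoeffding inequality, the following two bounds hold outside an event of probability $2\delta'$:

- $K|\bar R-\bar V|\le G$;
- throughout the main phase without the guard, the observed cumulative reward is within $G$ of the cumulative sum of $V_r^{\pi^k}$.

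The guard's running sum then exceeds the regret of the main phase by at most $2G$. This proves the last claim.

In the other direction, the running sum is at most $3G+H$ when the main phase ends. The regret of that phase is thus at most $K\mathcal R(n)/n+5G+H$. Calibration adds at most $\mathcal R(n)+Hn_1$. Outside a further event of probability $\delta'$, the fresh copy of Base is safe and adds at most $\mathcal R(K)$. Since $K/n\le\log^{2\nu+1}(eK/\delta')$, the total is $\tilde{\mathcal O}(\mathcal R(K)+H\sqrt K)$. ∎

**Lemma D.1.** *Under Assumption 2.1, a Markov policy of cost at most $c^0+\Delta/2$ can be found with probability at least $1-\delta'$ in $K_0=\tilde{\mathcal O}(H^3|\mathcal S||\mathcal A|/\Delta^2)$ episodes.*

**Proof.** By [21, Theorem 1], with probability at least $1-\delta'/3$, the MVP algorithm run for $k$ episodes in an unconstrained MDP has regret
$$\mathcal O\Big(\sqrt{H^3|\mathcal S||\mathcal A|k\log^5(|\mathcal S||\mathcal A|Hk/\delta')}\Big).$$
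Apply it to the rewards $1-C_h$, with a dummy first step that draws $S_1$ from $\mu$. Choose $k$ so that this bound is at most $k\Delta/8$. At least half of the policies played then have cost at most $c^0+\Delta/4$.

Draw $\lceil\log_2(3/\delta')\rceil$ of the played policies independently and uniformly. With probability at least $1-\delta'/3$, one of them is in this half. Estimate all their costs to accuracy $\Delta/8$, with total failure probability $\delta'/3$. By Hoeffding's inequality, this takes $\tilde{\mathcal O}(H^2/\Delta^2)$ episodes. The policy with the smallest estimate has cost at most $c^0+\Delta/2$. ∎
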